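# Minimax Estimation of Linear Functionals Under Non-Gaussian Long-Range Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of $f^{(k)}(t_0)$ in fixed design regression when the errors are an arbitrary square integrable function of several long-memory Gaussian sequences and of independent noise. The minimax affine risk is governed by the covariance exponent $\alpha$ of the errors. We show that the minimax risk is governed by another exponent $\alpha_*$. For almost all values of the latent memory exponents, we compute $\alpha_*$ from the group of rigid motions of the latent space that translate the error. It is always one of the latent exponents or 1, the value for independent errors. The reason is that subtracting a fixed function of finitely many increments leaves errors whose dominant long-memory component is Gaussian or absent. When $\alpha_*<1$, the risk is described by a fractional Brownian motion model with index $1-\alpha_*/2$ and an explicit noise level, and an affine function of the corrected data is asymptotically within a factor 1.25 of minimax. When $\alpha_*=1$, the rate for independent errors is attained. For derivatives and for the centered regression function, these rates are attained without knowledge of the error law.

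## 1 Introduction

Let the data be

$$y_i=f(t_i)+z_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1}$$

where $(z_i)$ is stationary with mean zero and finite variance. The function $f$ lies in the class $\mathcal F=W(m,p,C)$ of functions on $[0,1]$ with $f^{(m-1)}$ absolutely continuous and $\|f^{(m)}\|_p\le C$. Here $m\ge1$ and $1\le p\le\infty$. Put $s=m-1/p$. We wish to estimate $Lf=f^{(k)}(t_0)$, where $0\le k<s$ and $t_0\in(0,1)$. The minimax risk is

$$\mathcal R_n=\inf_{\hat L}\sup_{f\in\mathcal F}E(\hat L-Lf)^2,$$

and $\mathcal R_n^A$ denotes the same infimum over affine estimators. For $0<\alpha\le1$ we write

$$\epsilon_n(\alpha)=n^{-\alpha(s-k)/(2s+\alpha)}.$$

For Gaussian errors, the work of Ibragimov and Khasminskii (1984), Donoho and Liu (1991) and Donoho (1994) shows that $\mathcal R_n^A$ is the affine risk of a hardest one-dimensional subproblem, and that $\mathcal R_n^A\le1.25\,\mathcal R_n$. Zhao and Kulasekera (2005) extended this theory to general noise operators, including fractional Brownian motion. For errors with

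$$\operatorname{Cov}(z_0,z_j)\sim C_1j^{-\alpha},\qquad 0<\alpha<1, \tag{2}$$

they gave the rate $\mathcal R_n^A\asymp\epsilon_n^2(\alpha)$. Their Theorem 9 and Corollary 10 state, under (2) alone, that the factor 1.25 persists and that $\mathcal R_n$ has the same rate. The sufficiency argument behind these two statements needs Gaussian errors. It leaves open what long memory costs in the absence of normality.

The Gaussian case is well understood; see also Hall and Hart (1990), Wang (1996) and Schmidt-Hieber (2014). For non-Gaussian errors, much of the literature suggests that the covariance still decides the rate. Csörgő and Mielniczuk (1995) studied kernel estimators when the errors are functions of a Gaussian sequence. Beran (1991) found that in this setting M-estimators of location behave like the sample mean up to a constant, which is always one in the Gaussian case. Koul and Surgailis (1997) gave expansions of M-estimators for linear processes, and Hallin et al. (1999) proved local asymptotic normality for fractional ARIMA errors. Bai and Taqqu (2018) argued that the faster rates which come with a higher Hermite rank are unstable.

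Two results point the other way. Yang (2001) showed that under a random design, dependence affects the rate only through the mean level of $f$. Čoupek, Kříž and Maslowski (2025) found that different drifts can give singular laws in equations driven by a Rosenblatt process.

In this article we treat the latent Gaussian model

$$z_i=G(\xi_i,\eta_i). \tag{3}$$

Here $\xi_i\in\mathbb R^d$ is a long-memory Gaussian sequence, the $\eta_i$ are i.i.d. and independent of it, and $G$ is measurable with $Ez_0=0$ and $Ez_0^2<\infty$. No smoothness or monotonicity of $G$ is assumed. The model contains Gaussian subordination, signal plus noise, stochastic volatility, chi-square processes, and maxima and products of sequences with different memory.

Our answer is as follows. Call a rigid motion of the latent space a *symmetry* if it preserves the latent covariance structure and adds a constant to the error. Let $\alpha_*$ be the smallest latent memory exponent $D$ such that a nonzero constant can be added by a one-parameter group of symmetries which displaces the origin only along coordinates with exponent at most $D$. Put $\alpha_*=1$ if there is no such $D$. Under a nonresonance condition on the exponents,

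$$\mathcal R_n\asymp\epsilon_n^2(\alpha_*).$$

If $\alpha_*=1$, the lower bound needs a Fisher information condition, as it does for independent errors. If $\alpha_*<1$, no such condition is needed, and we determine the constant within the factor 1.25. Thus the two statements of Zhao and Kulasekera fail by a power of $n$ unless $\alpha_*=\alpha$. Yet whenever some long memory cannot be removed, their fractional Brownian motion model and the factor 1.25 reappear after a nonlinear correction of the data, in general with a different index and noise level. To our knowledge, the minimax rate for (3) has not been determined before.

The proof has three steps. Over a long stretch of time, the slow part of $\xi$ acts like a level shift $b$. We first show that the increments of the errors determine every smooth function of $b$ that is invariant under the symmetries, to any fixed order at $b=0$. To do this we separate the terms of the Gaussian diagram expansion and apply invariant theory. The link between graph contractions and orthogonal invariants is familiar from Szegedy (2007) and Schrijver (2008). Next, as in Pitman (1939), we subtract a function of the increments from the data. Finally, we apply a slowly varying symmetry to the latent sequence to show that the remaining memory is unavoidable.

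Section 2 contains the results on the error sequence. Section 3 applies them to (1), first with a known and then with an unknown error law. All proofs are in Section 4.

## 2 Symmetries of the Errors and the Removal of Memory

We may take $\eta_i$ to be standard normal. Group the coordinates into blocks, $\mathbb R^d=E_1\oplus\dots\oplus E_J$, and write $u_c$ for the component of a vector $u$ in $E_c$. Spectral densities, and integrals in $\lambda$, are taken with respect to $d\lambda/2\pi$ on $[-\pi,\pi]$. The letter $K$ denotes constants that do not depend on $n$ or $f$.

**Assumption 1.** The coordinates of $(\xi_i)$ are independent stationary Gaussian sequences with mean 0 and variance 1. Those in $E_c$ have a common spectral density $g_c$, which is positive and continuously differentiable away from 0, and

$$g_c(\lambda)\sim\kappa_c|\lambda|^{D_c-1}\quad(\lambda\to0),\qquad |g_c'(\lambda)|\le K|\lambda|^{D_c-2},$$

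where $\kappa_c>0$ and $0<D_1<\dots<D_J<1$.

Fractional Gaussian noise and invertible fractional ARIMA sequences with long memory satisfy this assumption. An integration by parts shows that the correlations satisfy $R_c(j)\sim\kappa_c'j^{-D_c}$ with $\kappa_c'>0$.

**Assumption 2.** The numbers $1,D_1,\dots,D_J$ are linearly independent over the rationals.

This excludes a null set of exponents. Both assumptions are in force throughout. If the law of $G(x,\eta_0)$ does not change along some direction inside a single block, that direction can be deleted without changing the law of $(z_i)$. We suppose that this has been done and that $d\ge1$.

### 2.1 What the increments determine

A random variable $F$ is *local of width $\ell$* if it is a function of $(\xi_i,\eta_i)_{0\le i<\ell}$. We write $F_i$ for its time shifts, $\|F\|_r$ for its $L_r$ norm, and $x[F]=\sum_ix_iF_i$ for a finitely supported sequence $x$. The Euclidean norm is $|\cdot|$.

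The *mean function* $M_F(b)$ is the expectation of $F$ when every $\xi_i$ is replaced by $\xi_i+b$, for $b\in\mathbb R^d$. This is the function used by Ho and Hsing (1997) to define the power rank. For $F\in L_2$ it is entire, and we write $M_F(b)=\sum_\nu a_\nu(F)b^\nu$. The *weight* $\langle\nu\rangle$ of a multi-index is the sum of the exponents $D_c$ of the variables in $b^\nu$, counted with multiplicity. The Hermite sequences $H_\nu(\xi_i)$, $\nu\ne0$, are mutually uncorrelated. Their covariances are asymptotic to positive multiples of $j^{-\langle\nu\rangle}$.

The first lemma says that all the long memory of $F$ is visible in its mean function. It is a version of the reduction principle for functions of Gaussian vectors (Arcones, 1994). The bound on higher moments uses a device of Nourdin and Nualart (2020).

**Lemma 1.** *Let $2\le r<\infty$, and let $F\in L_r$ be local of width $\ell$. Put*

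$$F^\circ=F-\sum_{\langle\nu\rangle<1}a_\nu(F)H_\nu(\xi_0).$$

*Then $\|x[F^\circ]\|_r\le K\ell^K\|F\|_r|x|$, where $K$ does not depend on $F$, $\ell$ or $x$.*

Put $q=\lfloor1/D_1\rfloor$. The *jet* of a function of $b$ is its Taylor polynomial of degree $q$ at 0. It contains all the terms of weight below 1. We write

$$\mu=M_{z_0},\qquad A_\omega=M_{\exp(\mathrm i\omega z_0)},\qquad \mathbf a=\nabla\mu(0)=Ez_0\xi_0 .$$

If the smallest weight occurring in $\mu$ is $\alpha<1$, then (2) holds with this $\alpha$.

Let $\mathbb O$ be the product of the orthogonal groups of the blocks. Let $\mathbb M$ be the group of motions $x\mapsto Ox+b$, with $O\in\mathbb O$ and $b\in\mathbb R^d$. A motion $\gamma\in\mathbb M$ is a *symmetry* if there is a number $\theta(\gamma)$ such that

$$G(\gamma x,\eta_0)\overset{d}{=}G(x,\eta_0)+\theta(\gamma)\qquad\text{for almost every }x. \tag{4}$$

Gaussian convolution commutes with motions and is injective on bounded functions. Hence (4) is equivalent to

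$$A_\omega\circ\gamma=e^{\mathrm i\omega\theta(\gamma)}A_\omega\qquad\text{for all }\omega\in\mathbb R. \tag{5}$$

It implies $\mu\circ\gamma=\mu+\theta(\gamma)$, so that $\theta(\gamma)=\mu(\gamma0)$. The symmetries therefore form a closed subgroup $\mathbb S$ of $\mathbb M$, and $\theta$ is a smooth homomorphism from $\mathbb S$ to $\mathbb R$.

A *correction* is a real trigonometric polynomial $\phi$, with rational frequencies, in finitely many increments $z_1-z_0,\dots,z_\ell-z_{\ell-1}$.

**Theorem 1.** *A polynomial is the jet of $M_\phi$ for some correction $\phi$ if and only if it is the jet of a smooth real $\mathbb S$-invariant function on an $\mathbb S$-invariant open neighborhood of 0.*

### 2.2 The best correction

The Lie algebra $\mathfrak s$ of $\mathbb S$ consists of vector fields $x\mapsto Xx+u$, with $X$ block diagonal and antisymmetric. The flow $\gamma_\tau$ of $(X,u)\in\mathfrak s$ satisfies $\theta(\gamma_\tau)=\tau\,\mathbf a\cdot u$. Define

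$$\mathcal U=\{u:(X,u)\in\mathfrak s\text{ for some }X\},\qquad \mathcal U_c=\mathcal U\cap(E_1\oplus\dots\oplus E_c).$$

If $\mathbf a\perp\mathcal U$, put $\alpha_*=1$. Otherwise let $c_*$ be the smallest $c$ for which $\mathbf a$ is not orthogonal to $\mathcal U_c$, and put

$$\alpha_*=D_{c_*},\qquad \sigma_*=\max\{\mathbf a\cdot u:\ u\in\mathcal U_{c_*},\ |u_{c_*}|\le1\}. \tag{6}$$

On $\mathcal U_{c_*}$, the number $\mathbf a\cdot u$ is a nonzero linear function of $u_{c_*}$ alone. Hence the maximum is attained and $0<\sigma_*<\infty$.

**Theorem 2.** *There is a correction $\phi$ such that $\Psi_i=z_i-\phi_i$ has mean zero and the following holds.*

*(a) If $\alpha_*=1$, then $\Psi=\Psi^\circ$. In particular, $(\Psi_i)$ has a bounded spectral density.*

*(b) If $\alpha_*<1$, then*

$$\Psi_i=\sigma_*\zeta_i+\sum_{\alpha_*<\langle\nu\rangle<1}a_\nu(\Psi)H_\nu(\xi_i)+\Psi_i^\circ, \tag{7}$$

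*where $(\zeta_i)$ is Gaussian with spectral density $g_{c_*}$.*

We give four examples. Superscripts denote coordinates, and centering constants are omitted.

1. If $\mathbf a=0$, that is, if the Hermite rank is at least two, then $\alpha_*=1$. This covers chi-square errors and products $\xi_i^1\xi_i^2$.

2. If $d=1$, then $\alpha_*<1$ exactly when $(z_i)$ has the law of a nonzero multiple of $(\xi_i)$ plus independent i.i.d. noise. For $z_i=\exp(\xi_i)$ the mechanism is easy to see. Both $\exp(\xi_0)$ and $|z_1-z_0|$ have mean functions proportional to $e^b$, so by Lemma 1 a linear combination of the two has short memory.

3. Let $\xi^1,\xi^2$ have exponents $D_1<D_2$. Both $\xi_i^1+\xi_i^2$ and $\max(\xi_i^1,\xi_i^2)$ have $\alpha=D_1$. For the sum, $\mathcal U=\mathbb R^2$ and $\alpha_*=D_1$. For the maximum, $\mathcal U$ is spanned by $(1,1)$, so $\alpha_*=D_2$ and $\sigma_*=1$. Here part of the memory can be removed and part cannot.

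4. Take one block of dimension three and $z_i=\xi_i^1+\xi_i^2\cos\xi_i^1+\xi_i^3\sin\xi_i^1$. No nontrivial one-parameter group of translations satisfies (4). However, adding $\tau$ to $x^1$ and rotating $(x^2,x^3)$ through the angle $\tau$ adds $\tau$ to $G$. Thus $\alpha_*=D_1$, and rotations cannot be left out of the definition.

## 3 Applications

We now return to (1) and write $\epsilon_n=\epsilon_n(\alpha_*)$.

### 3.1 Regression Model with a Known Error Law

Let $e_1,\dots,e_n$ be the residuals from the least squares fit of a polynomial of degree below $m$ to the data. For a function $\phi$ of $\ell$ increments, let $\hat\phi_i$ be its value at the increments of $e_i,\dots,e_{i+\ell}$. With $\phi$ as in Theorem 2, the *corrected data* are

$$\tilde y_i=y_i-\hat\phi_i,\qquad i=1,\dots,n-\ell .$$

The function $\phi$ depends on the error law only.

Suppose that $\alpha_*<1$. For $\varphi$ on $\mathbb R$ with Fourier transform $\hat\varphi(v)=\int e^{\mathrm ivx}\varphi(x)\,dx$, define

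$$\|\varphi\|_\pm^2=\frac1{2\pi}\int_{\mathbb R}|\hat\varphi(v)|^2\big(\sigma_*^2\kappa_{c_*}|v|^{\alpha_*-1}\big)^{\mp1}\,dv$$

and

$$\rho_*=\sup\left\{\frac{\varphi^{(k)}(0)^2}{1+\|\varphi\|_+^2}:\ \varphi\in C_c^\infty(\mathbb R),\ \|\varphi^{(m)}\|_p\le C\right\}. \tag{8}$$

The ratio in (8) is the minimax affine risk of the subproblem $[-\varphi,\varphi]$ in the model $dY=\varphi\,dx+\sigma\,dZ$ on the real line. Here $Z$ is a fractional Brownian motion, and its index and the noise level are

$$H=1-\frac{\alpha_*}2,\qquad \sigma^2=\frac{\sigma_*^2\kappa_{c_*}}{\Gamma(2H+1)\sin\pi H}.$$

The next theorem is the main statistical result.

**Theorem 3.** *If $\alpha_*<1$, then $0<\rho_*<\infty$ and*

$$\frac{\rho_*}{1.25}\le\liminf_n\frac{\mathcal R_n}{\epsilon_n^2}\le\limsup_n\frac{\mathcal R_n}{\epsilon_n^2}\le\rho_* .$$

*The upper bound is achieved by linear functions of the corrected data.*

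When $\alpha_*=1$ a lower bound needs some regularity, since even independent errors allow faster rates if their density has jumps or poles.

**Assumption 3.** For some $0\le\delta<\min_c\inf g_c$ we have $EI(\sqrt{1-\delta}\,\xi_0)<\infty$. Here $I(x)$ is the Fisher information for location of $G(x+\sqrt\delta\,Z,\eta_0)$, and $Z$ is a standard Gaussian vector independent of $\eta_0$.

This holds, for example, for lognormal errors and for all errors of the form $G_1(\xi_i)+\eta_i$.

**Theorem 4.** *If $\alpha_*=1$, a linear function of the corrected data has maximum risk $O(n^{-2(s-k)/(2s+1)})$. Under Assumption 3, $\mathcal R_n\asymp n^{-2(s-k)/(2s+1)}$.*

We can now say exactly when affine estimators have the optimal rate.

**Corollary 5.** *Suppose that the smallest weight in $\mu$ is $\alpha<1$. Then $\mathcal R_n^A\asymp\epsilon_n^2(\alpha)$ and $\alpha\le\alpha_*$. The ratio $\mathcal R_n^A/\mathcal R_n$ is bounded if $\alpha=\alpha_*$, and otherwise grows at least like a positive power of $n$.*

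### 3.2 Regression Model with an Unknown Error Law

The correction can be learned by regressing low frequency contrasts of the data on functions of the increments. The idea resembles narrow-band least squares (Robinson, 1994).

Enumerate as $\phi^1,\phi^2,\dots$ the sines and cosines of the sums $\sum_{j=1}^\ell\omega_j(z_j-z_{j-1})$, for all $\ell\ge1$ and all rational $\omega_j$. Multiply the $l$th of them by $2^{-l-\ell}/(1+\sum_j|\omega_j|)$. Let $V_i=(\hat\phi^1_i,\dots,\hat\phi^n_i)$, where an entry is set to zero if it would need data beyond $n$.

Let $N$ run through the powers of two in $[n^{2s/(2s+1)},\,n/(m+1)]$. Put $B=\lfloor n/((m+1)N)\rfloor$, and define

$$U_j[y]=N^{-1/2}\sum_{i=1}^N\sum_{l=0}^m(-1)^l\binom ml\,y_{j(m+1)N+lN+i},\qquad 0\le j<B,$$

$$Q_N(\beta)=\frac1B\sum_j\big(U_j[y]-\beta\cdot U_j[V]\big)^2+|\beta|^2,\qquad\beta\in\mathbb R^n .$$

Let $\hat\beta_N$ minimize $Q_N$. Let $\hat N$ be the smallest $N$ such that

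$$Q_N(\hat\beta_N)\le(mC+1)^2N(N/n)^{2s}, \tag{9}$$

or the largest $N$ if (9) never holds. Let $w$ be the weights that estimate $Lf$ from the least squares polynomial of degree below $m$ on the $\hat N$ design points nearest to $t_0$. With a bar denoting the average over $1\le i\le n$, put

$$\hat L=\sum_iw_i\big\{y_i-\hat\beta_{\hat N}\cdot(V_i-\bar V)\big\}.$$

This estimator does not use $G$, $d$ or the latent spectra.

**Theorem 6.** *If $z_0$ has moments of all orders, then*

$$\sup_{f\in\mathcal F}E\big(\hat L-Lf-1_{\{k=0\}}\bar z\big)^2=O(\epsilon_n^2).$$

Thus $\hat L$ attains the rates of Theorems 3 and 4 when $k\ge1$. When $k=0$, $\hat L-\bar y$ attains them for $f(t_0)-n^{-1}\sum_if(t_i)$, and the risk for $f(t_0)$ itself is $O(\epsilon_n^2+\operatorname{Var}\bar z)$.

Three limitations should be noted. The results are asymptotic for a fixed error law, and the constants are not uniform in $G$. When $\alpha_*=1$ we obtain the rate but not the constant. Finally, we do not know whether Assumption 2 can be dropped. It is not used in the lower bounds.

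## 4 Proofs

We use freely the diagram formula and hypercontractivity, by which all $L_r$ norms are equivalent on Gaussian polynomials of bounded degree (Janson, 1997).

### 4.1 Proofs for Section 2.1

#### Proof of Lemma 1

Write $F=F'+F''$, where $F'$ is the projection onto the chaoses of $(\xi,\eta)$ of order at most $q$. By hypercontractivity $\|F''\|_r\le K\|F\|_r$, and for $F'$ it is enough to take $r=2$.

The spectral densities are bounded below, so the covariance matrix of the variables in the window is at least $K^{-1}I$. Hence $F'$ is a combination of Wick monomials in these variables, whose coefficients have absolute sum at most $K\ell^K\|F\|_2$. Substitute $\xi_i=\xi_0+\sum_{l<i}(\xi_{l+1}-\xi_l)$. With a bound of the same form on the coefficients, we obtain terms of two kinds: the polynomials $H_\nu(\xi_0)$, and Wick products in which some factor is an $\eta_i$ or a coordinate of some $\xi_{l+1}-\xi_l$.

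Terms of the first kind have mean function $b^\nu$, terms of the second kind have mean function zero, and $M_{F''}(b)=O(|b|^{q+1})$. So the coefficient of $H_\nu(\xi_0)$ is $a_\nu(F)$. If $\langle\nu\rangle>1$, then $H_\nu(\xi_i)$ has summable covariances, and $\langle\nu\rangle=1$ is excluded by Assumption 2. The spectral density of a Wick product of $j$ factors is at most $j!$ times the convolution of their spectral densities. For a term of the second kind one of these densities is bounded, so the convolution is bounded. This deals with $F'$.

Let $\mathsf D$ be the Malliavin derivative and $\mathsf N$ the number operator. Meyer's inequalities (Nualart, 2006, Theorem 1.5.1), with $q+1$ applications of the Gaussian Poincaré inequality in $L_r$, give

$$\|Y\|_r\asymp\big\|\,|\mathsf D^{q+1}\mathsf N^{-(q+1)/2}Y|\,\big\|_r$$

for every $Y\in L_r$ with no chaos component of order at most $q$. Put $Y_i=\mathsf D^{q+1}\mathsf N^{-(q+1)/2}F_i''$. It takes values in the $(q+1)$th tensor power of the linear span of the $i$th window. Therefore

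$$|\langle Y_i,Y_j\rangle|\le\varrho(i-j)^{q+1}|Y_i||Y_j|,$$

where $\varrho(j)\le K\sum_{|l|<\ell}(1+|j+l|)^{-D_1}$ is the largest correlation between two such spans at lag $j$. Since $(q+1)D_1>1$, we have $\sum_j\varrho(j)^{q+1}\le K\ell^{q+1}$. It follows that

$$\Big|\sum_ix_iY_i\Big|^2\le K\ell^{q+1}\sum_ix_i^2|Y_i|^2 .$$

Minkowski's inequality in $L_{r/2}$ completes the proof. ∎

For Theorem 1 we need two lemmas. By a *graph* we mean a finite multigraph whose edges have colors $c\in\{1,\dots,J\}$ and whose vertices $l$ have real frequencies $\omega_l$. Its *value* is a function of $b$, defined as follows. At each vertex $l$, of degree $j$ say, place the tensor $e^{-\mathrm i\omega_l\mu(b)}\nabla^jA_{\omega_l}(b)$. Along each edge of color $c$, contract one pair of indices over the coordinates of $E_c$.

Let $\mathcal B$ be the complex span of the jets of values of graphs without loops. Disjoint unions show that $\mathcal B$ is an algebra with unit. Let $\mathcal J$ be the complex span of the jets of $M_\phi$, for corrections $\phi$. Both spaces are finite dimensional, hence closed. In particular, allowing real frequencies in $\phi$ does not enlarge $\mathcal J$.

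**Lemma 2.** *$\mathcal B\subset\mathcal J$.*

#### Proof of Lemma 2

First fix frequencies $\omega_1,\dots,\omega_M$ with sum zero, so that the exponential factors in the value cancel. Let $\Lambda$ be a linear form on jets that vanishes on $\mathcal J$.

For a small array $R=(R^c_{ll'})_{l<l'}$, let $Z_1,\dots,Z_M$ be jointly Gaussian standard vectors such that $EZ_lZ_{l'}^T$ is block diagonal with blocks $R^c_{ll'}I$. Let $\Phi(R)$ be $\Lambda$ applied to the jet of

$$b\mapsto E\exp\Big(\mathrm i\sum_l\omega_lG(Z_l+b,\eta_l)\Big).$$

This expectation is the integral of a bounded function against a nondegenerate Gaussian density, so $\Phi$ is smooth near 0. The derivative of a Gaussian density in an off-diagonal covariance equals its mixed second derivative in the two corresponding means. Hence the Taylor coefficient $\Phi_e$ of $R^e$ is $1/e!$ times $\Lambda$ applied to the jet of the value of the graph with edge multiplicities $e=(e^c_{ll'})$. We must show that all the $\Phi_e$ vanish.

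For widely spaced integers $i_1<\dots<i_M$ we have $\Phi\big((R_c(i_{l'}-i_l))\big)=0$, because $\sum_l\omega_lz_{i_l}$ is a linear combination of increments. Put $W_{ll'}(e)=\sum_ce^c_{ll'}D_c$ and $W(e)=\sum_{l<l'}W_{ll'}(e)$. Suppose that some $\Phi_e\ne0$, and let $W$ be the smallest $W(e)$ among such $e$. Take $i_l=\lfloor Nv_l\rfloor$ with $v_1<\dots<v_M$, multiply by $N^W$, and let $N\to\infty$. Taylor's formula gives

$$\sum_{W(e)=W}\Phi_e\,\kappa(e)\prod_{l<l'}(v_{l'}-v_l)^{-W_{ll'}(e)}=0, \tag{10}$$

where $\kappa(e)>0$ is a product of constants $\kappa'_c$.

The products in (10) continue analytically along every path in $\mathbb C^M$ that avoids the hyperplanes $v_l=v_{l'}$. A loop around just one such hyperplane multiplies the product indexed by $e$ by $\exp(-2\pi\mathrm iW_{ll'}(e))$. By Assumption 2, different $e$ have different systems of multipliers. The products are therefore linearly independent, which contradicts (10).

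Now take a graph whose frequencies have sum $\omega\neq0$. Add $N$ isolated vertices of frequency $-\omega/N$. The new graph is covered by the first case, and its value is the old value times $(e^{\mathrm i\omega\mu/N}A_{-\omega/N})^N$. By dominated convergence, the jet of $A_{\omega'}$ is that of $1+\mathrm i\omega'\mu$ up to $o(\omega')$ as $\omega'\to0$. So the jet of the extra factor tends to 1. Since $\mathcal J$ is closed, the lemma follows. ∎

Fix a finite set $\Omega=-\Omega\subset\mathbb R$ and an integer $j_0$. Let $\mathbb V$ be the real vector space of families $T=(T_{\omega,j})$, for $\omega\in\Omega$ and $0\le j\le j_0$, of complex symmetric $j$-tensors on $\mathbb R^d$ with $T_{-\omega,j}=\overline{T_{\omega,j}}$. The group $\mathbb O$ acts on $\mathbb V$. Define $\mathcal T:\mathbb M\to\mathbb V$ by

$$\mathcal T(\gamma)_{\omega,j}=e^{-\mathrm i\omega\mu(\gamma0)}\,\nabla^j(A_\omega\circ\gamma)(0).$$

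We write $\mathcal T(b)$ when $\gamma$ is the translation by $b$. By (5), $\mathcal T$ is invariant under left multiplication by $\mathbb S$. It is equivariant under right multiplication by $\mathbb O$. Finally, let $P_c(T)$ be the real symmetric matrix of the quadratic form

$$v\mapsto\sum_{\omega\in\Omega}\sum_{j=1}^{j_0}|T_{\omega,j}(v,\cdot,\dots,\cdot)|^2,\qquad v\in E_c .$$

We choose $\Omega$ and $j_0$ so large that

(i) the differential of $\mathcal T$ at the identity has kernel $\mathfrak s$;

(ii) every $O\in\mathbb O$ that fixes $\mathcal T(0)$ belongs to $\mathbb S$;

(iii) every $P_c(\mathcal T(0))$ is positive definite.

To see that this is possible, first use all $\omega$ and $j$. If $(X,u)$ lies in the kernel in (i), analyticity gives

$$(Xx+u)\cdot\nabla A_\omega(x)=\mathrm i\omega(\mathbf a\cdot u)A_\omega(x)\qquad\text{for all }x,\omega .$$

Integration along the flow gives (5), so $(X,u)\in\mathfrak s$. An $O$ as in (ii) satisfies $A_\omega\circ O=A_\omega$ for all $\omega$. A common null vector in (iii) is a direction in $E_c$ along which every $A_\omega$ is constant, and such directions have been deleted. Decreasing chains of subspaces of a finite dimensional space stabilize, and so do decreasing chains of closed subgroups of a compact Lie group. Hence finitely many $\omega$ and $j$ suffice.

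**Lemma 3.** *If $\chi$ is a smooth $\mathbb O$-invariant function on $\mathbb V$, then the jet of $\chi(\mathcal T(b))$ belongs to $\mathcal B$.*

#### Proof of Lemma 3

Approximate $\chi$ by polynomials in the $C^q$ norm on a large invariant ball, and average them over $\mathbb O$. Since $\mathcal B$ is closed, we may assume that $\chi$ is an invariant polynomial. The first fundamental theorem for orthogonal groups (Weyl, 1946), applied to each block, says that $\chi$ is a linear combination of complete contractions. So $\chi(\mathcal T(b))$ is a combination of values of graphs, which may have loops.

Write $P_c=P_c(\mathcal T(b))$. By the Cayley–Hamilton theorem,

$$(\det P_c)\,I=\sum_{l\ge1}p_lP_c^l, \tag{11}$$

where $\det P_c$ and the $p_l$ are polynomials in the traces of positive powers of $P_c$. Each of these traces is a sum of values of graphs without loops, because every copy of $P_c$ is built from two distinct vertices.

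A loop of color $c$ is a contraction with the identity matrix of $E_c$. Replacing that matrix by $P_c^l$ removes the loop and creates no new one. By (11), the value of any graph, multiplied by suitable powers of the $\det P_c$, therefore has its jet in $\mathcal B$. By (iii), the jet of $\det P_c$ has a nonzero constant term. Its inverse is then a polynomial in it, and so belongs to $\mathcal B$. ∎

#### Proof of Theorem 1

Let $\gamma\in\mathbb S$ have linear part $O$. Then $\xi_i+\gamma b=\gamma(O^{-1}\xi_i+b)$, and $(O^{-1}\xi_i)$ has the law of $(\xi_i)$. By (4), replacing $b$ by $\gamma b$ adds the same constant to all the errors, in distribution. Thus every $M_\phi$ is invariant.

Conversely, let $F$ be a smooth invariant function as in the theorem. The map $\mathcal T$ induces a smooth $\mathbb O$-equivariant map $\bar{\mathcal T}$ on the manifold $\mathbb S\backslash\mathbb M$. Consider the compact set of cosets $\mathcal C=\{\mathbb SO:O\in\mathbb O\}$. By (i) and equivariance, $\bar{\mathcal T}$ is an immersion at each point of $\mathcal C$. By (ii) it is injective on $\mathcal C$. Hence it is an embedding on a neighborhood of $\mathcal C$.

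The function $\mathbb S\gamma\mapsto F(\gamma0)$ is well defined, smooth and $\mathbb O$-invariant near $\mathcal C$. On a smaller invariant neighborhood it therefore equals $\chi\circ\bar{\mathcal T}$ for some smooth $\chi$ on $\mathbb V$. After averaging over $\mathbb O$ we may take $\chi$ invariant. Then $F(b)=\chi(\mathcal T(b))$ for small $b$, and Lemmas 3 and 2 place the jet of $F$ in $\mathcal J$. Taking real parts gives the correction. ∎

### 4.2 Proofs for Section 2.2

#### Proof of Theorem 2

Let $\mathcal N_c$ be the orthogonal complement of $\{u_c:u\in\mathcal U_c\}$ in $E_c$, and let $\mathcal N=\bigoplus_c\mathcal N_c$. Induction on $c$ gives

$$E_1\oplus\dots\oplus E_c=\mathcal U_c\oplus\mathcal N_1\oplus\dots\oplus\mathcal N_c . \tag{12}$$

The closed group $\mathbb S$ of motions acts properly on $\mathbb R^d$. The stabilizer of 0 is $\mathbb S_0=\mathbb S\cap\mathbb O$, and the orbit of 0 has tangent space $\mathcal U$ at 0. The space $\mathcal N$ is an $\mathbb S_0$-invariant complement of $\mathcal U$. By the tube theorem (Duistermaat and Kolk, 2000, Sections 2.3–2.4), there is an open ball $\mathcal N'$ about 0 in $\mathcal N$ such that $(\gamma,v)\mapsto\gamma v$ induces a diffeomorphism from $\mathbb S\times_{\mathbb S_0}\mathcal N'$ onto an invariant open neighborhood of 0.

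Since $\theta$ vanishes on $\mathbb S_0$, the formula

$$\Theta(\gamma v)=\theta(\gamma),\qquad\gamma\in\mathbb S,\ v\in\mathcal N',$$

defines a smooth function on this neighborhood, and $\Theta\circ\gamma=\Theta+\theta(\gamma)$. Thus $\mu-\Theta$ is invariant. By Theorem 1 there is a correction $\phi$ such that $M_\Psi=\mu-M_\phi$ has the same jet as $\Theta$. In particular, $E\Psi_0=\Theta(0)=0$.

Suppose that $\mathbf a\perp\mathcal U_c$. Choose a linear map $u\mapsto X_u$ on $\mathcal U_c$ with $(X_u,u)\in\mathfrak s$, and let $\gamma^u$ be the flow of $(X_u,u)$ at time one. Then $\theta(\gamma^u)=0$. The map $(u,v)\mapsto\gamma^uv$ sends $\mathcal U_c\times(\mathcal N_1\oplus\dots\oplus\mathcal N_c)$ into $E_1\oplus\dots\oplus E_c$. By (12) it is a local diffeomorphism at the origin. Hence $\Theta$ vanishes near 0 in $E_1\oplus\dots\oplus E_c$. Taking $c=J$ proves (a).

For (b), take $c=c_*-1$. Every monomial in the jet of $\Theta$ then contains a variable with exponent at least $\alpha_*$. So the only part of weight at most $\alpha_*$ is $\mathbf l\cdot b$, where $\mathbf l$ is the component of $\nabla\Theta(0)$ in $E_{c_*}$.

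For $u\in\mathcal U_{c_*}$ we have $\mathbf l\cdot u_{c_*}=\nabla\Theta(0)\cdot u=\mathbf a\cdot u$. Also $\mathbf l\perp\mathcal N_{c_*}$, because $\Theta$ vanishes on $\mathcal N'$. So $\mathbf l$ is itself of the form $u_{c_*}$ with $u\in\mathcal U_{c_*}$. By (6), $|\mathbf l|=\sigma_*$. Now (7) holds with $\zeta_i=\mathbf l\cdot\xi_i/\sigma_*$. ∎

### 4.3 Proofs for Section 3

We write $\mathbf f=(f(t_i))$ and $w[f]=\sum_iw_if(t_i)$. The first difference is $\Delta$, and $\hat x(\lambda)=\sum_jx_je^{\mathrm ij\lambda}$ for a finitely supported sequence $x$.

We use two known results. First, for a positive definite matrix $\Sigma$ and the symmetric convex class $\mathcal F$,

$$\inf_w\Big\{\sup_{f\in\mathcal F}(w[f]-Lf)^2+w^T\Sigma w\Big\}=\sup_{f\in\mathcal F}\frac{(Lf)^2}{1+\mathbf f^T\Sigma^{-1}\mathbf f}, \tag{13}$$

and this is the minimax affine risk for errors with covariance $\Sigma$ (Donoho, 1994; Zhao and Kulasekera, 2005, Corollary 4). Second, the minimax risk for estimating $\tau\in[-1,1]$ from a $N(\tau,1/I)$ observation is at least $1/\{1.25(1+I)\}$ (Donoho, Liu and MacGibbon, 1990).

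We also need some elementary bounds. If $\Sigma$ is a covariance matrix of a sequence with spectral density $g$, the Cauchy–Schwarz inequality gives $x^T\Sigma^{-1}x\le\int|\hat x|^2/g$. The local polynomial weights for $f^{(k)}(t)$ on the $N$ design points nearest to $t$ reproduce polynomials of degree below $m$. With $h=N/n$ they satisfy

$$\max_i|w_i|\le Kh^{-k}N^{-1},\qquad\sup_{f\in\mathcal F}|w[f]-f^{(k)}(t)|\le Kh^{s-k}. \tag{14}$$

Finally, let $x$ be supported on $N$ consecutive indices, and let $z_0\in L_r$. For $0<\langle\nu\rangle<1$,

$$\|x[H_\nu]\|_r\le KN^{1-\langle\nu\rangle/2}\max_i|x_i|,\qquad\|x[\Psi]\|_r\le KN^{1-\alpha_*/2}\max_i|x_i| . \tag{15}$$

The first bound follows from the covariances and hypercontractivity. The second then follows from Theorem 2 and Lemma 1.

**Lemma 4.** *Let $z_0\in L_r$, $r\ge2$. There are random variables $Y_n$, with $\sup_{f\in\mathcal F}\|Y_n\|_r\to0$, such that*

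$$\Big(\sum_{i\le n-\ell}(\hat\phi_i-\phi_i)^2\Big)^{1/2}\le\ell\,Y_n$$

*for every function $\phi$ of $\ell$ increments whose partial derivatives are bounded by 1.*

#### Proof of Lemma 4

The inequality holds with $Y_n=|\Delta(e-z)|$. Let $\Pi$ be the least squares projection, and let $f_1$ be $f$ minus its Taylor polynomial of degree $m-1$ at 0. Then $e-z=\mathbf f_1-\Pi(\mathbf f_1+z)$.

The function $f_1$ is bounded by $C$ and has variation at most $C$. Its increments between design points are at most $Cn^{-\min(s,1)}$. Hence $|\Delta\mathbf f_1|\to0$ uniformly in $f$. Also $|\Delta\Pi x|\le K|x|/n$, while $|\mathbf f_1+z|$ has $L_r$ norm $O(\sqrt n)$. ∎

The next lemma shows that a small, slowly varying rotation of the latent sequence cannot be detected.

**Lemma 5.** *Let $X$ be a fixed block diagonal antisymmetric matrix. For $x\in\mathbb R^n$, the total variation distance between the laws of $(e^{x_iX}\xi_i)_{i\le n}$ and $(\xi_i)_{i\le n}$ is at most $K(\int|\hat x|^2|\lambda|)^{1/2}$.*

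#### Proof of Lemma 5

Since $1/g_c$ is bounded, there is a stationary sequence $\xi_i^*$ in the closed linear span of $\xi$ with $E\xi_i^*\xi_j^T=1_{\{i=j\}}I$. Its coordinates in $E_c$ have spectral density $1/g_c$. Put $S=\sum_ix_i\,(X\xi_i)\cdot\xi_i^*$.

Let $p_\tau$ be the density of $(e^{\tau x_iX}\xi_i)_{i\le n}$. The gradient of $-\log p_0$ in its $i$th argument is $E(\xi_i^*\mid\xi_1,\dots,\xi_n)$. Rotations preserve Lebesgue measure, so

$$\|\partial_\tau p_\tau\|_{L_1}=E\big|E(S\mid\xi_1,\dots,\xi_n)\big|\le\|S\|_2 .$$

Let $X_c$ be the blocks of $X$. By antisymmetry and the formula for Gaussian fourth moments,

$$ES^2=\sum_c\operatorname{tr}(X_cX_c^T)\int|\hat x|^2\,\big\{g_c*(1/g_c)-1\big\}.$$

Since $g_c$ is even and periodic,

$$\big(g_c*(1/g_c)\big)(\lambda)-1=\frac1{4\pi}\int_{-\pi}^{\pi}\frac{\{g_c(v+\lambda)-g_c(v)\}^2}{g_c(v)g_c(v+\lambda)}\,dv .$$

On $|v|\le2|\lambda|$ the integrand is at most $K|\lambda|^{1-D_c}\{g_c(v)+g_c(v+\lambda)\}$. Elsewhere it is at most $K\lambda^2/v^2$, by the bound on $g_c'$. Each region contributes at most $K|\lambda|$. Integrating over $0\le\tau\le1$ proves the lemma. ∎

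#### Proof of Theorem 3

Put $h=n^{-\alpha_*/(2s+\alpha_*)}$ and $N=nh$, so that $h^{2s}N^{\alpha_*}=1$ and $\epsilon_n=h^{s-k}$. For $\psi\in C_c^\infty(\mathbb R)$ let $\psi^n$ be the sequence $\psi((t_i-t_0)/h)$. The function $N^{-1}|\widehat{\psi^n}(v/N)|$ converges to $|\hat\psi(v)|$, and it is at most $K(1+|v|)^{-2}$ for $|v|\le\pi N$. Dominated convergence gives

$$\frac{1}{h^{2s}N^2}\int|\widehat{\psi^n}|^2\sigma_*^2g_{c_*}\to\|\psi\|_-^2,\qquad h^{2s}\int\frac{|\widehat{\psi^n}|^2}{\sigma_*^2g_{c_*}}\to\|\psi\|_+^2, \tag{16}$$

and

$$h^{2s}\int|\widehat{\psi^n}|^2|\lambda|^{1-D}=O(N^{D-\alpha_*}),\qquad0\le D\le1. \tag{17}$$

*Lower bound.* Take $\varphi$ as in (8), and let $f_n(t)=h^s\varphi((t-t_0)/h)$ and $x_i=f_n(t_i)$. For $|\tau|\le1$ we have $\tau f_n\in\mathcal F$ and $L(\tau f_n)=\tau\epsilon_n\varphi^{(k)}(0)$.

By (6) there is $(X,u)\in\mathfrak s$ with $u\in\mathcal U_{c_*}$, $\mathbf a\cdot u=1$ and $|u_{c_*}|=1/\sigma_*$. Let $\gamma_t$ be its flow. By (4), the data under $\tau f_n$ have the law of $(G(\gamma_{\tau x_i}\xi_i,\eta_i))_{i\le n}$. It is therefore enough to bound the risk when we observe

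$$\gamma_{\tau x_i}\xi_i=e^{\tau x_iX}\xi_i+\tau x_iu+d_i,\qquad d_i=\int_0^{\tau x_i}(e^{tX}-I)u\,dt .$$

We make three changes. Each alters the law by $o(1)$ in total variation, uniformly in $\tau$.

First remove the rotation, using Lemma 5 and (17) with $D=0$.

Next remove $d_i$. It lies in $E_1\oplus\dots\oplus E_{c_*}$, and $|d|\le Kh^{2s}N^{1/2}$ and $|\Delta d|\le Kh^{2s}N^{-1/2}$. Since $1/g_c\le K|\lambda|^{1-\alpha_*}$ for $c\le c_*$, Hölder's inequality bounds the Kullback–Leibler divergence by

$$K\int|\hat d|^2|\lambda|^{1-\alpha_*}\le K|d|^{1+\alpha_*}|\Delta d|^{1-\alpha_*}=O(h^{2s}).$$

Last, remove the components $\tau x_iu_c$ with $c<c_*$, using (17) with $D=D_c<\alpha_*$.

What remains is $(\xi_i+\tau x_iu_{c_*})_{i\le n}$. This is a Gaussian shift family in $\tau$, and by (16) its information is at most $\|\varphi\|_+^2+o(1)$. Estimators of $\tau$ may be restricted to $[-1,1]$, so the three changes affect their risk by $o(1)$. Hence

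$$\liminf_n\frac{\mathcal R_n}{\epsilon_n^2}\ge\frac{\varphi^{(k)}(0)^2}{1.25\,(1+\|\varphi\|_+^2)} .$$

Taking the supremum over $\varphi$ gives the lower bound.

*Upper bound.* Use the design points with $i\le n-\ell$. Let $\Sigma$ be the identity matrix plus the covariance matrix of $(\Psi_i)$. Let $\mathcal A_n$ be the value of (13), and let $w$ attain the infimum within a factor $1+o(1)$. Then $|w|^2\le(1+o(1))\mathcal A_n$. Since

$$\tilde y_i=f(t_i)+\Psi_i+(\phi_i-\hat\phi_i),$$

Lemma 4 shows that $w[\tilde y]$ has maximum risk at most $(1+o(1))\mathcal A_n$. By (14) and (15), $\mathcal A_n=O(\epsilon_n^2)$. Together with the lower bound, this shows that $\rho_*<\infty$. It is clear that $\rho_*>0$.

Suppose that $\mathcal A_n/\epsilon_n^2\to\rho>0$ along a subsequence. We must show that $\rho\le\rho_*$. Choose $f_n\in\mathcal F$ attaining the supremum in (13) within a factor $1+o(1)$, and put $I_n=\mathbf f_n^T\Sigma^{-1}\mathbf f_n$. For every $x$,

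$$x[f_n]^2\le I_n\,x^T\Sigma x. \tag{18}$$

Apply this to the local polynomial weights on $\lceil AN\rceil$ points, with $A\ge1$ fixed. By (14) and (15), for large $n$,

$$|Lf_n|\le K\epsilon_n\big(A^{s-k}+A^{-k-\alpha_*/2}I_n^{1/2}\big),$$

where $K$ does not depend on $A$. Since $(Lf_n)^2\sim\rho\epsilon_n^2(1+I_n)$, a large choice of $A$ shows that $I_n$ is bounded. We may assume that $I_n\to I$. The same inequality for the value of $f_n$ at other points gives $|f_n|\le Kh^s$ in a fixed neighborhood of $t_0$.

The functions $\varphi_n(x)=h^{-s}f_n(t_0+hx)$ are thus bounded on compact sets, and $\|\varphi_n^{(m)}\|_p\le C$. Since $k<s$, a subsequence converges in $C^k$ on compact sets to some $\varphi$. Then $\rho=\varphi^{(k)}(0)^2/(1+I)$.

Take $x=h^{-s}N^{-1}\psi^n$ in (18). By (7), (15), Lemma 1 and (16), $x^T\Sigma x\to\|\psi\|_-^2$. Therefore $(\int\psi\varphi)^2\le I\|\psi\|_-^2$ for all $\psi\in C_c^\infty$. By duality, $\varphi$ lies in the homogeneous Sobolev space of order $(1-\alpha_*)/2$, and $\|\varphi\|_+^2\le I$.

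It remains to approximate $\varphi$ by functions admitted in (8). Convolve it with a smooth probability density of small support. This changes $\varphi^{(k)}(0)$ arbitrarily little and does not increase $\|\varphi\|_+$. The new function, still called $\varphi$, is a limit of the convolved $\varphi_n$, so $\|\varphi^{(m)}\|_p\le C$. Each $v^j\hat\varphi(v)$ is now integrable, so $\varphi$ and all its derivatives vanish at infinity.

Let $\chi\in C_c^\infty$ satisfy $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$, and put $\chi_A=\chi(\cdot/A)$. As $A\to\infty$,

$$\|(\chi_A\varphi)^{(m)}\|_p\le C+K\sum_{j=1}^mA^{1/p-j}\sup_{|x|\ge A}|\varphi^{(m-j)}(x)|=C+o(1).$$

In a homogeneous Sobolev space of order in $(0,1/2)$, the set $C_c^\infty$ is dense and multiplication by $\chi$ is bounded. By scaling, multiplication by $\chi_A$ has the same norm. Hence $\|\chi_A\varphi-\varphi\|_+\to0$. After multiplication by a factor tending to 1, $\chi_A\varphi$ is admitted in (8). This gives $\rho\le\rho_*$. ∎

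#### Proof of Theorem 4

Put $h=n^{-1/(2s+1)}$. Apply the local polynomial weights on $\lceil nh\rceil$ points to $\tilde y$. The upper bound follows from (14), (15) and Lemma 4.

For the lower bound, realize $\xi_i$ as $\xi_i'+\sqrt\delta Z_i$. Here $\xi'$ is Gaussian with spectral densities $g_c-\delta$, and the $Z_i$ are i.i.d. standard Gaussian vectors independent of it. Reveal $\xi'$ to the statistician. Given $\xi'$, the errors are independent with Fisher informations $I(\xi_i')$.

Let $f_n(t)=h^s\varphi((t-t_0)/h)$, where $\varphi\in C_c^\infty$, $\|\varphi^{(m)}\|_p\le C$ and $\varphi^{(k)}(0)\ne0$. The squared Hellinger distance between the joint laws under 0 and $\tau f_n$ is at most

$$K\tau^2|\mathbf f_n|^2\,EI(\xi_0')\le K\tau^2 .$$

For a small fixed $\tau$, the two-point bound gives $\mathcal R_n\ge K^{-1}h^{2(s-k)}$. ∎

#### Proof of Corollary 5

If $\alpha_*<1$, then $\mathbf a$ has a nonzero component in $E_1\oplus\dots\oplus E_{c_*}$. Hence $\alpha\le\alpha_*$ in all cases.

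Take $h=n^{-\alpha/(2s+\alpha)}$. By (2) and (14), $\mathcal R_n^A\le K\epsilon_n^2(\alpha)$. The spectral density of $z$ is at least that of $a_\nu(z_0)H_\nu(\xi_i)$, where $\langle\nu\rangle=\alpha$ and $a_\nu(z_0)\neq0$. This is a positive multiple of a convolution of densities $g_c$, and is at least $K^{-1}|\lambda|^{\alpha-1}$. As in (17), it follows that $\mathbf f^T\Sigma^{-1}\mathbf f$ is bounded when $\Sigma$ is the covariance matrix of the errors and $f(t)=h^s\varphi((t-t_0)/h)$. Then (13) gives $\mathcal R_n^A\ge K^{-1}\epsilon_n^2(\alpha)$.

The remaining statements follow from Theorem 3 and the upper bound in Theorem 4. ∎

For Theorem 6 we need to know that the contrasts separate the long-memory components. Below, $\nu$ ranges over the finite set $0<\langle\nu\rangle<1$.

**Lemma 6.** *For every $A$ and all large $N$, with probability at least $1-K_AB^{-A}$,*

$$\frac1B\sum_j\Big(\sum_\nu c_\nu U_j[H_\nu]\Big)^2\ge K^{-1}\sum_\nu c_\nu^2N^{1-\langle\nu\rangle}\qquad\text{for all }(c_\nu). \tag{19}$$

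#### Proof of Lemma 6

The quantity $N^{\langle\nu\rangle-1}EU_j[H_\nu]^2$ converges to a positive multiple of $\iint U(x)U(x')|x-x'|^{-\langle\nu\rangle}dx\,dx'$, where $U$ is a fixed nonzero step function. The limit is positive because the kernel is strictly positive definite. Let $Y_{\nu j}$ be $U_j[H_\nu]$ divided by its standard deviation, and let $\Gamma_{\nu\nu'}=B^{-1}\sum_jY_{\nu j}Y_{\nu'j}$. Then $E\Gamma=I$.

Expand $\operatorname{Cov}(Y_{\nu j}Y_{\nu'j},\,Y_{\nu j'}Y_{\nu'j'})$ by the diagram formula, for $|j-j'|\ge2$. Every term has at least one edge between the supports of $U_j$ and $U_{j'}$. Such an edge contributes at most $K(|j-j'|N)^{-D_c}$. So the term is at most $K|j-j'|^{-D_1}$ times the term obtained by superposing the two supports, taking absolute values of the weights, and replacing $R_c(i)$ by $(1+|i|)^{-D_c}$.

By Pólya's criterion, $(1+|i|)^{-D_c}$ is again a correlation function. The new terms are nonnegative. Their sum is at most a fourth moment of normalized Hermite sums for the new correlations, and this is bounded by hypercontractivity. The covariances with $|j-j'|\le1$ are bounded for the same reason. Thus $\operatorname{Var}\Gamma_{\nu\nu'}\le KB^{-D_1}$.

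The entries of $\Gamma$ are Gaussian polynomials of bounded degree. Hypercontractivity and Markov's inequality give $\Gamma\ge I/2$ with the stated probability. ∎

#### Proof of Theorem 6

All bounds below are uniform in $f$. Write $h=N/n$ and $N_*=n^{2s/(2s+\alpha_*)}$.

*The selected scale.* For large $n$, the correction in Theorem 2 equals $\sum_{l\le n}\beta^*_l\phi^l$ for a fixed, finitely supported $\beta^*$. An $m$th difference of $f$ with step $h$ is at most $mCh^s$ in absolute value, so $|U_j[f]|\le mC\sqrt Nh^s$. By (15) and Lemma 4,

$$Q_N(\beta^*)^{1/2}\le mC\sqrt Nh^s+S_N,\qquad\|S_N\|_r\le K_rN^{(1-\alpha_*)/2}\quad\text{for all }r.$$

If (9) fails, then $S_N>\sqrt Nh^s$. By Markov's inequality, for every $A$ and $N\ge N_*$,

$$P\{(9)\text{ fails at }N\}\le K_A(N_*/N)^A. \tag{20}$$

*The error at a fixed scale.* Let $\hat L_N$ be the estimator with $N$ in place of $\hat N$, and put

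$$\mathcal E_N=\hat L_N-Lf-1_{\{k=0\}}\bar z,\qquad w_i'=w_i-\frac{1_{\{k=0\}}}n,\qquad\tilde z_i=z_i-\hat\beta_N\cdot V_i .$$

Then $\sum_iw_i'=0$ and $\mathcal E_N=(w[f]-Lf)+w'[\tilde z]$.

Put $\hat c_\nu=a_\nu(z_0)-\sum_l\hat\beta_{N,l}\,a_\nu(\phi^l)$. Apply Lemma 1 to $z_0$, and Lemmas 1 and 4 to each $\phi^l$. The factors attached to the $\phi^l$ make the resulting bounds summable in $l$, including the contribution of the entries that were set to zero. Hence, for every deterministic $x$ with sum zero,

$$\Big|x[\tilde z]-\sum_\nu\hat c_\nu x[H_\nu]\Big|\le(1+|\hat\beta_N|)Z(x),\qquad\|Z(x)\|_r\le K_r|x| . \tag{21}$$

Suppose that (9) and (19) hold at $N$. Since $Nh^{2s}\ge1$, (9) gives

$$\frac1B\sum_jU_j[\tilde z]^2+(1+|\hat\beta_N|)^2\le KNh^{2s}.$$

Using (21) with $x=U_j$, and then (19), we obtain

$$\sum_\nu\hat c_\nu^2N^{-\langle\nu\rangle}\le Kh^{2s}\Big(1+\frac1B\sum_jZ(U_j)^2\Big).$$

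By (14) and (15), $|w'|\le Kh^{-k}N^{-1/2}$ and $\|w'[H_\nu]\|_r\le K_rh^{-k}N^{-\langle\nu\rangle/2}$. Now apply (21) with $x=w'$, and use Hölder's inequality. On the event considered,

$$|\mathcal E_N|\le h^{s-k}\,\Xi_N,\qquad\text{where }\|\Xi_N\|_4\le K. \tag{22}$$

*Conclusion.* Let $N_1$ be the largest power of two below $\sqrt{nN_*}$. Let $\mathcal G$ be the event that (9) holds at $N_1$ and that (19) holds at every scale $N\le N_1$. Both $N_1/N_*$ and $n/N_1$ grow like positive powers of $n$. By (20) and Lemma 6, $P(\mathcal G^c)=O(n^{-A})$ for every $A$.

Since $|\hat\beta_N|^2\le Q_N(0)$ and $|V_i|\le1$, the $L_4$ norm of $\max_N|\mathcal E_N|$ is at most a power of $n$. The contribution of $\mathcal G^c$ is therefore negligible. On $\mathcal G$ the bound (22) applies at $\hat N$, so

$$\|\mathcal E_{\hat N}1_{\mathcal G}\|_2\le K\sum_N(N/n)^{s-k}P(\hat N=N)^{1/4}.$$

The terms with $N\le2N_*$ have sum $O((N_*/n)^{s-k})$. For larger $N$, the event $\hat N=N$ implies that (9) fails at $N/2$, and (20) with a large $A$ gives the same bound. Since $(N_*/n)^{s-k}=\epsilon_n$, the theorem follows. ∎
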